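# Finding Maximal Subarrays by Cancelling Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem SUB(k,n).

> From an array of n real numbers, select at most k disjoint subarrays whose total sum is as large as possible.

Birkendorf proved by Dynamic Programming that O(kn) steps suffice. We give a proof that needs no subproblems, table or backtracking. A single rule, independent of k, pairs up the 2n possible ends of subarrays. The k heaviest pairs, omitting those of nonpositive weight, are the ends of an optimal solution. Picking these pairs naively gives the bound O(kn). Picking them by linear-time selection gives the optimal bound O(n) with no further argument.

## 1 Introduction

The problem SUB(k,n) of [2] reads as follows.

> For a real array $A=(a_1,\dots,a_n)$ and an integer $k\ge 1$, choose $k'\le k$ subarrays $(a_{l(i)},\dots,a_{r(i)})$, with $l(i)\le r(i)\le l(i+1)-2$, so as to maximize the sum of all chosen elements.

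This sum is the *gain* of the solution. As in [2], the empty solution is admitted, and additions and comparisons have unit cost. We may assume $k\le n$. If A lists the daily changes of a share price, we are looking for the best k trades.

The main theorem of [2] (Theorem 2 there) states that SUB(k,n) is solvable in O(kn) steps. Its proof introduces two restricted problems, fills a table from two coupled recurrences, and recovers the subarrays by backtracking. A folklore variant merges the two recurrences into one.

Later work removed the dependence on k. Csűrös [4] obtained O(n log n), and Bengtsson and Chen [1] obtained O(n). Gawrychowski and Nicholson [6] simplified the linear-time algorithm, using successive transformations of optimal solutions and a data structure for constant-time range maximum-sum queries.

Our proof consists of one exchange step and one monotonicity observation. They yield the subarrays themselves, handle ties and zeros, and apply to every k at once. We use no outside result for O(kn), and only linear-time selection for O(n).

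The simplification has a limit. For the bound O(kn) alone, the folklore recurrence takes fewer lines, and we do not beat it in length. What we remove is its machinery: the kn subproblems and the phase that reconstructs a solution. For the theorem in its strongest form, O(n), the proof below is the simplest we know.

Several ingredients are known.

- Cancelling neighbouring extrema with a stack is the method of rainflow counting [5] and of persistence computation on the line [7].
- Splitting a price sequence into valley–peak profits with a stack, and adding the k largest, is programming folklore [8].
- Merging a smallest entry with its neighbours appears in [4]. Our exchange step is a form of the folklore argument for choosing non-adjacent elements of minimum sum.

Our contribution is the bracket formulation and the resulting proof. The formulation needs no reduction to local extrema or alternating signs, and it treats adding a subarray and splitting one in the same way.

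In Section 2, we develop the algorithm PAIR and prove the theorem. In Section 3, we apply it to learning unions of intervals. The other problems studied in [2] (SUB\*, OAD and online OAD) are not treated here.

## 2 The Algorithm PAIR

Enclose every element of A in brackets:

$$[\,a_1\,]\;[\,a_2\,]\;\cdots\;[\,a_n\,].$$

Let $P_i=a_1+\dots+a_i$, with $P_0=0$. Give the opening bracket of $a_i$ the *weight* $-P_{i-1}$, and its closing bracket the weight $P_i$. We write $w(x)$ for the weight of a bracket x. The weight of a set of brackets is the sum of their weights.

Call a set of brackets *legal* if it is empty or reads $[\;]\,[\;]\cdots[\;]$ from left to right. A legal set of 2j brackets is the same thing as a choice of j disjoint nonempty subarrays, which for now may touch. Its weight is their gain. Deleting two consecutive members of a legal set leaves a legal set.

Start with the list of all 2n brackets. Whenever the current list reads $\dots,u,x,y,z,\dots$, we may *cancel* the pair $\{x,y\}$, that is, delete it from the list, provided that

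$$w(x)\le w(z)\qquad\text{and}\qquad w(y)\le w(u). \tag{$*$}$$

At the ends of the list, an inequality involving a missing u or z is waived. The list always remains legal.

Suppose that n cancellations have emptied the list. (Fig. 1 will achieve this.) Rank the cancelled pairs by weight, $d_1\ge\dots\ge d_n$, breaking ties in favour of the pair cancelled later.

**Lemma 1.** *For every $j\in\{0,\dots,n\}$:*

1. *Every legal set of 2j brackets has weight at most $d_1+\dots+d_j$.*
2. *The union of the j highest-ranked pairs is legal.*

**Proof:** 1. Put a token on each bracket of the given set, and replay the cancellations. We will keep the tokens in the current list legal.

Suppose that $\{x,y\}$ is about to be cancelled, and that x has a token but y does not. Then z exists, since otherwise the last token would be on the opening bracket x. Also, z has no token, since x and z are brackets of the same kind and the tokens alternate. Move the token from x to z. This preserves legality and, by (∗), loses no weight. Symmetrically, if only y has a token, move it to u.

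Now x and y carry two tokens or none. Cancel them together with their tokens. The tokens still in the list form a legal set. At the end, the 2j tokens occupy j cancelled pairs and have lost no weight, which proves the bound.

2. We claim that two neighbours in the current list together weigh at least as much as any pair already cancelled between them. Indeed, cancelling $\{x,y\}$ creates at most one new pair of neighbours, u and z, and (∗) gives

$$w(u)+w(z)\;\ge\;\max\{\,w(u)+w(x),\;\; w(x)+w(y),\;\; w(y)+w(z)\,\}.$$

The claim follows by induction. Thus the brackets between the two members of a cancelled pair form pairs that are earlier and no heavier, and hence rank lower.

Now return to the full list and delete the pairs in order of rank, lowest first, until j are left. Each step deletes two consecutive brackets, so the remaining set is legal. ■

Lemma 1 leads to the algorithm in Fig. 1.

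```
(* PHASE 1: Pairing the Brackets *)
start with an empty stack;
foreach bracket z from left to right, and then a dummy z of weight +∞, do
    while the stack ends in x, y (y on top) and w(x) ≤ w(z) do
        pop y and x, and record the pair {x, y};
    od;
    push z;
od;
(* PHASE 2: Selecting the Pairs *)
among the k highest-ranked pairs, mark those of positive weight;
output the marked brackets from left to right.
```

**Fig. 1.** The algorithm PAIR.

In PHASE 1, the current list consists of the stack followed by the brackets not yet pushed, not counting the dummy. Every recorded pair satisfies (∗). The first inequality is the loop condition. The second holds because, if u exists, the test $w(u)\le w(y)$ failed just before y was pushed. When the dummy arrives, the stack is the whole current list. It therefore has even size, and the loop empties it.

By Lemma 1, the j highest-ranked pairs give j disjoint subarrays of maximum gain, namely $d_1+\dots+d_j$. PHASE 2 takes the smallest $j\le k$ that maximizes this sum. No two of the resulting subarrays touch, since merging them would give the same gain with $j-1$ subarrays. Hence the output solves SUB(k,n).

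Computing the weights and running PHASE 1 takes O(n) steps, as each bracket is pushed and popped once. The k highest-ranked pairs can be found by k scans, and one more scan produces the output. This proves

**Theorem 2.** *PAIR finds an optimal solution of SUB(k,n) in O(kn) steps and O(n) space.*

For example, let $A=(4,-3,4,-6,2)$. The brackets, numbered 1 to 10, have the weights

$$0,\ 4,\ -4,\ 1,\ -1,\ 5,\ -5,\ -1,\ 1,\ 1.$$

PHASE 1 records the pairs {3,4}, {2,5}, {7,8}, {1,6}, {9,10}, of weights −3, 3, −6, 5, 2. The heaviest pair, {1,6}, gives the subarray $(a_1,a_2,a_3)$ with gain 5. Adding {2,5} splits it into $(a_1)$ and $(a_3)$, with gain 8. Adding {9,10} contributes $(a_5)$, for a gain of 10.

The factor k in Theorem 2 comes only from the naive selection. By [3], the k-th largest of n elements of a totally ordered set can be found in O(n) worst-case steps. Apply this to the pairs, ordered by rank, and collect the top k in one further scan. We recover the bound of [1, 6].

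**Corollary 3.** *SUB(k,n) is solvable in O(n) steps, uniformly in k.*

## 3 An Application in Agnostic Learning

The problem INT(k,n) of [2] can be stated as follows.

> Points $x_1<\dots<x_n$ on the real line carry labels $l_i\in\{-1,+1\}$. Find a union of at most k intervals that misclassifies as few points as possible.

Take $A=(l_1,\dots,l_n)$, and let $n_+$ be the number of positive labels. The number of misclassified points is $n_+$ minus the sum of the covered labels. So PAIR finds an optimal hypothesis, and by Lemma 1 its number of errors is

$$n_+-\sum_{i=1}^{k}\max\{d_i,0\}.$$

Each $d_i$ is a difference of two prefix sums, and hence an integer between −n and n. Counting sort therefore orders all the weights in linear time. This gives the following, which also follows from [6].

**Corollary 4.** *For a sorted sample, O(n) steps suffice to solve INT(k,n) for a given k, and to compute the minimum number of errors for all $k=1,\dots,n$ together.*
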